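\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\e}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Sharp minimax estimation for autoregressions of any order with dependent symmetric noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate at a fixed point the coefficient functions of an autoregression of arbitrary order. The noise is only assumed to be symmetric given the past and to have bounded logarithmic moments. It may be dependent, nonstationary and without any power moment. We prove that no such stationary noise can push the Fisher information matrix below a bound depending on the order alone. We then find the exact asymptotic minimax risk over the whole noise class and give an estimator that attains it. The same is done for constant coefficients.
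\end{abstract}

{\bf AMS Subject Classification:} primary 62G08, 62M10; secondary 62G20, 62G35.

\section{Introduction}

Suppose that $Y_0,y_1,\dots,y_n$ are observed, where
\begin{equation}\label{model}
y_k=S(x_k)'Y_{k-1}+\xi_k,\qquad Y_k=(y_k,\dots,y_{k-d+1})',\qquad x_k=k/n .
\end{equation}
The prime denotes transposition. The unknown function $S:[0,1]\to\R^d$ has regularity $\beta>0$ and is to be estimated at a point $z_0\in(0,1)$. We write $\ell$ for the largest integer less than $\beta$ and put
\[
h=n^{-1/(2\beta+1)},\qquad \varphi_n=\sqrt{nh}=h^{-\beta},\qquad u_k=(x_k-z_0)/h .
\]

Arkoun and Pergamenchtchikov \cite{AP} asked how accurately $S(z_0)$ can be estimated when the noise law is unknown. They took $d=1$ and maximized the risk over i.i.d.\ noises with unit variance and bounded fourth moment. Gaussian noise is then least favourable, and the sharp constant is governed by $1-S^2(z_0)$.

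We answer this question for every order $d$ when the dependence of the noise is unknown as well. The conditional law of $\xi_k$ must be symmetric, but its scale and shape may depend on time and on the whole past. The only other condition is a bound on $\E\ln^2|\xi_k|$, and this bound is arbitrarily large. In ordinary regression such a class has an infinite minimax constant. In \eqref{model}, however, inflating the noise also inflates the later regressors.

Our first result is that this feedback always leaves information in every direction. Under any stationary noise of this kind, the Fisher information matrix is at least $(12\cdot25^d)^{-1}$ times the identity. The main result is that the minimax risk over all noises in the class, stationary or not, equals the largest information bound among the stationary Markov ones. For the first coefficient, the worst case over $S$ is the Gaussian one multiplied by a number $V_*\in(3.85,7.39)$, the same for all orders.

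The estimator has two stages. For a block $B$ of consecutive indices and a function $f:\R\to\R^d$, define an element of $L_2([0,1],\R^d)$ by
\begin{equation}\label{T}
T_B(f)(\omega)=\frac1{nh}\sum_{k\in B}\sin\big(\omega(y_k-f(u_k)'Y_{k-1})\big)\frac{Y_{k-1}}{1+|Y_{k-1}|^2}.
\end{equation}
The first stage is a measurable choice of
\begin{equation}\label{pilot}
\wh P\in\arg\min_P\ \max_{B\subset\{k:\,-2<u_k\le-1\}}\|T_B(P)\|_2 ,
\end{equation}
where $P$ runs over the $\R^d$-valued polynomials of degree at most $\ell$ bounded by $2^d$ on $[-2,1]$. This already gives the optimal rate. The second stage is a one-step correction. Since the noise may react to the estimator, the score function is changed from block to block by Blackwell's approachability rule \cite{Bl}. The scores come from a separation argument, so this stage is not in closed form.

Minimax rates for \eqref{model} with independent noise were obtained in \cite{MPR}, and a sequential version of \cite{AP} is given in \cite{AP2}. Limit theorems are available for i.i.d.\ heavy-tailed noise \cite{AFH} and, when $d=1$, for martingale differences with deterministic conditional variance \cite{AL}. For constant coefficients, \cite{DKW,Ho,Ku,Zh} study adaptive or efficient estimation under heteroscedasticity, for one noise law at a time. We know of no earlier sharp minimax result for general order and unrestricted dependence.

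Several ideas are borrowed. The principle of least Fisher information and its variational form are due to Huber \cite{Hu}. Robust risks and weak H\"older classes come from \cite{GP}. Lemma~\ref{cert} is a form of the duality between occupation measures and Bellman inequalities, which goes back to \cite{Ma}. The empirical sine transform was used as a measure of symmetry in \cite{FM}.

Section 2 states the theorems. Lower bounds are proved in Section 3 and upper bounds in Section 4. Four lemmas are collected in the Appendix.

\section{Main results}

For $\sigma>0$ let $\cP_\sigma$ be the set of laws $p$ of $(Y_0,\xi_1,\dots,\xi_n)$ under which each $\xi_k$ has a symmetric conditional law given $(Y_0,\xi_1,\dots,\xi_{k-1})$, and
\begin{equation}\label{class}
\max_{k\le n}\E\ln^2|\xi_k|\le\sigma,\qquad \E\ln(1+|Y_0|)\le\sigma .
\end{equation}
Fix $0<\e<1$. The stability set $\Theta_\e$ consists of all $\theta\in\R^d$ for which the roots of $x^d-\theta_1x^{d-1}-\dots-\theta_d$ have modulus at most $1-\e$. It is compact, and $|\theta|\le2^d-1$ on it. The H\"older class $\cH(K)$ consists of all $S:[0,1]\to\Theta_\e$ with
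\[
|S^{(\ell)}(x)-S^{(\ell)}(z)|\le K|x-z|^{\beta-\ell}.
\]
We estimate $CS(z_0)$, where $C$ is a given $q\times d$ matrix with rows $C_i$. This covers the whole vector and any linear functional of it. All norms $|\cdot|$ are Euclidean.

To define the sharp constant, put $\cX=(\R\setminus\{0\})\times\R^d$. For $(e,Y)\in\cX$ let $F_\theta(e,Y)$ be the next state, that is, $\theta'Y+e$ followed by the first $d-1$ coordinates of $Y$. Let $\cM_\theta$ be the set of laws $\mu$ on $\cX$ under which
\[
(-e,Y)\overset{\rm law}{=}(e,Y),\qquad F_\theta(e,Y)\overset{\rm law}{=}Y,\qquad \int\ln^2|e|\,d\mu<\infty .
\]
Drawing $\xi_k$ from the conditional law $\mu(\cdot\,|Y_{k-1})$, which we take symmetric for every value of $Y_{k-1}$, gives a stationary Markov solution of \eqref{model} with $S\equiv\theta$. We call it the chain of $\mu$.

Let $I_\mu(Y)$ be the Fisher information of $\mu(\cdot\,|Y)$. It equals $I(f)=\int\dot f^2/f$ if this law has an absolutely continuous density $f$, and $\infty$ otherwise. With $0\cdot\infty=0$, set
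\[
\cI_\mu(v)=\int(v'Y)^2I_\mu(Y)\,d\mu,\qquad
V(\mu)=\sum_{i=1}^q\sup_{v\in\R^d}\big(2C_iv-\cI_\mu(v)\big).
\]
When the quadratic form $\cI_\mu$ is finite, $V(\mu)=\operatorname{tr}(C\cI_\mu^{-1}C')$. Finally, for $r\ge0$,
\begin{equation}\label{tau}
\tau_r(\theta)=\sup_{\vartheta\in\Theta_\e,\ |\vartheta-\theta|\le r}\ \sup_{\mu\in\cM_\vartheta}V(\mu),
\qquad \tau(\theta)=\lim_{r\downarrow0}\tau_r(\theta).
\end{equation}
We also need the number $V_*$ defined by
\begin{equation}\label{Vstar}
\frac1{V_*}=\inf_f\ I(f)\exp\Big(2\int f(x)\ln|x|\,dx\Big),
\end{equation}
where $f$ runs over the densities with finite information.

\begin{theorem}\label{info}
For all $\theta\in\Theta_\e$, $\mu\in\cM_\theta$ and $v\in\R^d$,
\begin{equation}\label{floor}
\cI_\mu(v)\ge\frac{|v|^2}{12\cdot25^d}.
\end{equation}
In particular, $\tau(\theta)\le12\cdot25^d|C|^2$. If $C=(1,0,\dots,0)$, then $\tau(\theta)\le V_*$, with equality whenever $\theta_d=0$. Moreover, $3.85<V_*\le\exp(2)$.
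\end{theorem}

The rate $\varphi_n$ cannot be improved even for Gaussian white noise \cite{AP,MPR}. It is attained on all of $\cP_\sigma$.

\begin{theorem}\label{rate}
For all $K,\sigma>0$, the estimator \eqref{pilot} satisfies
\[
\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{S\in\cH(K)}\sup_{p\in\cP_\sigma}
\P_{S,p}\big(\varphi_n|\wh P(0)-S(z_0)|>t\big)=0 .
\]
\end{theorem}

For the sharp bounds we use a version of the weak H\"older class suited to any $\beta$. With $\bar S=\frac12\int_{-1}^1S(z_0+hu)\,du$, put
\[
\cU_{\delta,n}(\theta,r)=\big\{S\in\cH(1/\delta):\ |\bar S-S(z_0)|\le\delta h^\beta,\ |S(z_0)-\theta|\le r\big\}.
\]
The robust risk of an estimator $\wt S_n$ of $CS(z_0)$ is
\begin{equation}\label{risk}
\cR_{n,\delta}(\wt S_n,S)=\sup_{p\in\cP_{1/\delta}}\E_{S,p}\min\big(\varphi_n^2|\wt S_n-CS(z_0)|^2,\ 1/\delta\big).
\end{equation}
Letting $\delta\to0$ removes both the truncation of the loss and the bound in \eqref{class}.

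\begin{theorem}\label{lower}
For every interior point $\theta$ of $\Theta_\e$ and every $r>0$,
\[
\liminf_{\delta\to0}\liminf_{n\to\infty}\ \inf_{\wt S_n}\ \sup_{S\in\cU_{\delta,n}(\theta,r)}\cR_{n,\delta}(\wt S_n,S)\ge\frac{\tau(\theta)}2 .
\]
\end{theorem}

\begin{theorem}\label{upper}
There is an estimator $\wh S_n$, not depending on $\theta$, $r$ or $\delta$, such that for every $\theta\in\Theta_\e$,
\[
\lim_{r\to0}\limsup_{\delta\to0}\limsup_{n\to\infty}\ \sup_{S\in\cU_{\delta,n}(\theta,r)}\cR_{n,\delta}(\wh S_n,S)\le\frac{\tau(\theta)}2 .
\]
\end{theorem}

The factor $1/2$ appears because the window contains $2\varphi_n^2$ observations. In the classical AR($d$) model the minimax variance is $\tau(\theta)/n$.

\begin{theorem}\label{const}
Theorems \ref{lower} and \ref{upper} remain true if $S$ is restricted to constant functions and $\varphi_n^2$ is replaced by $n/2$ in \eqref{risk}.
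\end{theorem}

The constant $\tau$ does not depend on $\sigma$. Nevertheless, the nonparametric theorems need some bound of the type \eqref{class}.

\begin{theorem}\label{fail}
Let $d\ge2$ and $\sigma_n/\ln^2n\to\infty$. Then for all $K,t>0$,
\[
\liminf_{n\to\infty}\ \inf_{\wt S_n}\sup_{S\in\cH(K)}\sup_{p\in\cP_{\sigma_n}}
\P_{S,p}\big(\varphi_n|\wt S_n-S(z_0)|>t\big)\ge\frac12 .
\]
\end{theorem}

\begin{remark}\rm
The class in \cite{AP} contains asymmetric i.i.d.\ laws, and ours does not. Here symmetry cannot be replaced by a zero conditional mean. Let $y_0=0$ and $y_k=X_ky_{k-1}+\zeta_k$, with all $X_k,\zeta_k$ independent. Take $\zeta_k$ standard normal, and $X_k=\theta n^2$ with probability $n^{-2}$ and $X_k=0$ otherwise. This is \eqref{model} with $d=1$, $S\equiv\theta$ and a martingale difference noise that satisfies \eqref{class} with a fixed $\sigma$. Whatever $\theta\in\Theta_\e$ is, the data equal $(\zeta_k)$ with probability at least $1-1/n$.
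\end{remark}

\section{Lower bounds}

\subsection{Proof of Theorem \ref{info}}

Let $v\ne0$ and $\cI_\mu(v)<\infty$. Consider the two-sided chain of $\mu$ and put $Z_k=v'Y_k$. We begin with two observations.

If real variables $X_0,X_1$ have the same law, then $\E(X_0-X_1)_+=\E(X_0-X_1)_-$. To see this, truncate both at $\pm T$ and use monotone convergence. Thus $X_0-X_1$ has mean zero as soon as one of its two parts is integrable.

Next, let $w_k$ be $\xi_k$ plus a function of $Y_{k-1}$. Since $\xi_k$ is nonzero and conditionally symmetric,
\begin{equation}\label{half}
\P(w_k=0\,|\,Y_{k-1},Y_{k-2},\dots)\le1/2 .
\end{equation}
A density with information $I$ satisfies $2\sup f\le\int|\dot f|\le\sqrt I$. Comparison with the uniform density on $[-I^{-1/2},I^{-1/2}]$ gives
\begin{equation}\label{unif}
\int f(x)|x|^{-1/2}dx\le2I^{1/4},\qquad \int f(x)\ln|x|\,dx\ge-\tfrac12\ln I-1 .
\end{equation}
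By the first bound and Jensen's inequality,
\begin{equation}\label{ratio}
\E|Z_0/w_1|^{1/2}\le2\,\cI_\mu(v)^{1/4},
\end{equation}
where the ratio is read as $0$ when $Z_0=0$.

\medskip\noindent{\it The general bound.}
Let $\alpha_1,\dots,\alpha_m$ be the roots of $\sum_jv_jx^{j-1}$ of modulus at most $1/4$, and write
\[
\sum_{j=1}^dv_jx^{j-1}=\kappa\,Q(x)\prod_{i=1}^m(x-\alpha_i),\qquad Q(0)=1 .
\]
The real polynomial $Q$ is a product of at most $d-1-m$ factors $1-x/\alpha$ with $|\alpha|>1/4$. The $\ell_1$ norm of the coefficients is submultiplicative, so
\begin{equation}\label{kappa}
|v|\le|\kappa|(5/4)^m5^{d-1-m}=|\kappa|\,4^{-m}5^{d-1}.
\end{equation}
Let $\mathsf B$ be the backward shift and $w_k=Q(\mathsf B)y_k$. This sequence has the form required in \eqref{half} and \eqref{ratio}, and $Z_{k+m}=\kappa\prod_i(1-\alpha_i\mathsf B^{-1})w_k$.

By Lemma~\ref{mom} and the Borel--Cantelli lemma, $|y_k|$ grows subexponentially. We may therefore invert this relation in terms of the future:
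\[
\kappa w_k=\sum_{j\ge0}g_jZ_{k+m+j},\qquad \sum_{j\ge0}g_jx^j=\prod_{i=1}^m(1-\alpha_ix)^{-1}.
\]
Here $2^j|g_j|\le\prod_i(1-2|\alpha_i|)^{-1}\le2^m$. Introduce the stationary sequence
\[
W_k=\sum_{j\ge0}2^{-j}|Z_{k+j}| .
\]
Then $|\kappa w_k|\le2^mW_{k+m}\le4^mW_k$, and \eqref{kappa} gives $|v||w_k|\le5^{d-1}W_k$. If $W_0=0$, then $w_k=0$ for all $k\ge0$. By \eqref{half} this has probability zero.

Now $2W_0/W_1=1+2|Z_0|/W_1\ge1$, so $\ln W_0-\ln W_1$ has mean zero. Using $\ln(1+x)\le\sqrt x$ and \eqref{ratio}, we get
\[
\ln2=\E\ln\Big(1+\frac{2|Z_0|}{W_1}\Big)\le2\Big(\frac{2\cdot5^{d-1}}{|v|}\Big)^{1/2}\cI_\mu(v)^{1/4}.
\]
Since $25(\ln2)^4/64>1/12$, this proves \eqref{floor}, and the bound on $\tau$ follows.

\medskip\noindent{\it The first coefficient.}
Suppose that $v_1=1$. Then \eqref{half} and \eqref{ratio} apply to $w_k=Z_k$. On $\{Z_0\ne0\}$ the variable $Z_1$ has a conditional density, so $Z_1\ne0$. By stationarity the events $\{Z_0=0\}$ and $\{Z_1=0\}$ agree almost surely, and by \eqref{half} they are null. By \eqref{ratio}, $\ln|Z_0/Z_1|$ has an integrable positive part and thus mean zero. Definition \eqref{Vstar} gives
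\[
Z_0^2I_\mu(Y_0)\ge V_*^{-1}\exp\big(2\,\E(\ln|Z_0/Z_1|\mid Y_0)\big).
\]
Jensen's inequality and homogeneity yield $\cI_\mu(v)\ge v_1^2/V_*$ for all $v$. So $\tau\le V_*$ when $C=(1,0,\dots,0)$.

Conversely, take a nearly optimal $f$ in \eqref{Vstar}. Cut off $\sqrt f$ smoothly, renormalize, symmetrize and rescale. Symmetrization does not increase $I(f)$, by convexity. We obtain an even, compactly supported $f$ with $\int f\ln|x|\,dx<0$ and $I(f)$ as close to $1/V_*$ as we wish. Let $\eta_k\sim f$ and $\zeta_k\sim N(0,1)$ be independent. Since $\E|\eta_k|^a<1$ for small $a>0$, the equation
\[
\xi_k=\eta_k\xi_{k-1}+\zeta_k
\]
has a stationary solution with a finite moment of order $a$ and a bounded density. For the stationary autoregression driven by it, the law $\mu$ of $(\xi_1,Y_0)$ lies in $\cM_\theta$.

If $\theta_d=0$, then $\xi_0=v'Y_0$ with $v=(1,-\theta_1,\dots,-\theta_{d-1})'$. Convolution does not increase information, so $I_\mu(Y_0)\le I(f)/\xi_0^2$. Hence $\cI_\mu(v)\le I(f)$ and $V(\mu)\ge1/I(f)$, which gives $\tau(\theta)=V_*$.

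Finally, the second bound in \eqref{unif} shows that $V_*\le\exp(2)$. The logistic density has information $1/3$ and logarithmic moment $\ln(\pi/2)-\gamma_0$, where $\gamma_0$ is Euler's constant. Therefore $V_*\ge12\pi^{-2}\exp(2\gamma_0)>3.85$. \qed

\subsection{Proof of Theorem \ref{lower}}

Fix an interior point $\vartheta$ of $\Theta_\e$ with $|\vartheta-\theta|<r$, and $\mu\in\cM_\vartheta$. It suffices to prove the bound with $V(\mu)$ in place of $\tau(\theta)$.

The invariant law of the chain of $\mu$ is a mixture of ergodic invariant laws of the same transition kernel. Along this mixture $\cI_\mu(v)$ and $\int\ln^2|e|\,d\mu$ are affine, and $V$ is a supremum of affine functions. We may therefore assume that the chain is ergodic.

The set $\mathcal D=\{v:\cI_\mu(v)<\infty\}$ is a subspace on which $\cI_\mu$ is positive definite. We have $V(\mu)=\E|C\zeta|^2$, where $\zeta$ is centered Gaussian on $\mathcal D$ with precision form $\cI_\mu$.

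As in \cite{GP,AP}, take a smooth function $H$ supported in $[-1,1]$ with $H(0)=1$, $\int H=2$ and $\|H\|_2^2$ arbitrarily close to $2$. For $v\in\mathcal D$ put
\[
S_v(x)=\vartheta+\varphi_n^{-1}H\Big(\frac{x-z_0}h\Big)v .
\]
Then $\bar S_v=S_v(z_0)$, so $S_v\in\cU_{\delta,n}(\theta,r)$ for small $\delta$ and large $n$. Let $\P_v$ be the law of \eqref{model} when $S=S_v$, $Y_0$ has the invariant law, and $\xi_k$ is drawn from $\mu(\cdot\,|Y_{k-1})$.

\medskip\noindent{\it Local asymptotic normality.}
Where $I_\mu(Y)<\infty$, let $f_Y$ be the conditional density and put $s_v(e,Y)=-v'Y\dot f_Y(e)/f_Y(e)$. Elsewhere $v'Y=0$ almost surely, the transition is not perturbed, and we put $s_v=0$. The norm
\[
\Big\|\sqrt{f_Y(\cdot-tv'Y)}-\sqrt{f_Y}-\tfrac t2s_v(\cdot,Y)\sqrt{f_Y}\Big\|_2
\]
is $o(t)$ as $t\to0$, and its square is at most $t^2(v'Y)^2I_\mu(Y)$. By dominated convergence, the $\mu$-mean of its square is $o(t^2)$.

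Take $t=t_k=H(u_k)/\varphi_n$. Under $\P_0$, the square roots of the one-step likelihood ratios differ from $1+\frac12t_ks_v(\xi_k,Y_{k-1})$ by terms whose mean squares sum to $o(1)$. The expected singular masses also sum to $o(1)$. The sequence $s_v(\xi_k,Y_{k-1})$ is a stationary ergodic martingale difference with variance $\cI_\mu(v)$. The ergodic theorem, the martingale central limit theorem and the standard expansion \cite[Lemma 1]{Sw} now give
\[
\ln\frac{d\P_v}{d\P_0}=\sum_kt_ks_v(\xi_k,Y_{k-1})-\frac12\|H\|_2^2\,\cI_\mu(v)+o_{\P_0}(1).
\]
The sum is linear in $v$ and tends in law to $N(0,\|H\|_2^2\cI_\mu(v))$. In particular, $\P_v$ is contiguous to $\P_0$. By the H\'ajek--Le Cam theorem \cite{LY}, for each $M>0$,
\begin{multline}\label{lam}
\sup_{D}\liminf_{n\to\infty}\inf_{\wt S_n}\max_{v\in D}\E_v\min\big(\varphi_n^2|\wt S_n-CS_v(z_0)|^2,M\big)\\
\ge\E\min\big(|C\zeta|^2/\|H\|_2^2,\,M\big),
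\end{multline}
where $D$ runs over the finite subsets of $\mathcal D$.

\medskip\noindent{\it Return to the noise class.}
The noise under $\P_v$ need not satisfy \eqref{class}, so we modify it. Let $L_k\in[0,\infty]$ be the likelihood ratio of $\P_v$ to $\P_0$ at time $k$. For $A>1$ let $k_A$ be the first $k$ with $L_k>A$. After time $k_A$, replace the noise by independent standard normal variables.

The new noise is conditionally symmetric. Since $L_{k-1}\le A$ on $\{k\le k_A\}$, it satisfies
\[
\E\ln^2|\xi_k|\le A\int\ln^2|e|\,d\mu+\E\ln^2|N(0,1)| .
\]
Together with Lemma~\ref{mom}, this puts it in $\cP_{1/\delta}$ for small $\delta$. The law of the data changes in total variation by at most $\P_v(k_A\le n)$. As $\P_0(k_A\le n)\le1/A$, contiguity gives $\lim_{A\to\infty}\limsup_n\P_v(k_A\le n)=0$.

Choose first $M$, then $D$, then $A$, and let $\delta\to0$. This shows that the left side in Theorem~\ref{lower} is at least the right side of \eqref{lam}. It remains to let $M\to\infty$ and $\|H\|_2^2\to2$. \qed

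\subsection{Proof of Theorem \ref{fail}}

We hide one root of the autoregression behind very small oscillations of another. Put $a=(1-\e)/2$ and choose integers $L=L_n$ with $L/\ln n\to\infty$, $L\le\ln^2n$ and $L^2=o(\sigma_n)$. The two hypotheses are
\[
s\equiv0\qquad\text{and}\qquad s(x)=3t\varphi_n^{-1}H\big((x-z_0)/(Ah)\big),
\]
with $H$ as above and $A$ so large that the H\"older constant of $s$ is at most $K/4$.

Take the following independent variables. The $D_k$ are uniform on $[-n^{-\beta-1},n^{-\beta-1}]$. The $\eta_k$ have a fixed even density on $[-a/5,a/5]$ with finite information. The $\zeta_k$ are random signs when $k\equiv1\pmod L$ and zero otherwise. Put $X_k=s(x_k)+\eta_k$, so that $|X_k|\le a/4$ for large $n$. Starting from zero, define
\[
w_k=X_kw_{k-1}+\zeta_k,\qquad y_k=(a+D_k)y_{k-1}+w_k .
\]
Given $(D_k)$, this is \eqref{model} with the conditionally symmetric noise $\xi_k=\eta_kw_{k-1}+\zeta_k$ and
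\[
S(x_k)=\big(a+D_k+s(x_k),\ -s(x_k)(a+D_{k-1}),\ 0,\dots,0\big)'.
\]
Interpolating $(D_k)$ by smooth bumps of width $1/n$ gives a function of H\"older norm $O(1/n)$. Thus $S\in\cH(K)$ for large $n$, and each hypothesis defines a prior on $\cH(K)$. Under the two priors, the values of $S(z_0)$ are more than $2t/\varphi_n$ apart.

Let $j=j(k)\in[0,L)$ be the time elapsed since the last nonzero $\zeta$. Induction over the periods shows that $|w_k|$ and $|y_k|$ equal $1+o(1)$ when $j=0$, and that for large $n$
\[
|w_k|\le2(a/4)^j,\qquad a^j/2\le|y_k|\le2a^j .
\]
The last bounds use $\sum_{i\ge1}4^{-i}=1/3$. Up to a factor in $[1/2,2]$, the variable $|\xi_k|$ is a product of at most $L$ variables $|X_i|$ or $|\eta_i|$. Therefore $\E\ln^2|\xi_k|=O(L^2)$, and the noise lies in $\cP_{\sigma_n}$.

Put $j_0=\lceil(\beta+4)\ln n\rceil$. Let $w_k^\circ=\zeta_{k-j}X_{k-j+1}\cdots X_k$ if $j<j_0$, and $w_k^\circ=0$ otherwise. The bounds above give
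\[
|w_k-w_k^\circ|\le4^{1-j_0}|y_{k-1}|\le n^{-\beta-3}|y_{k-1}| .
\]
Given $(X_i,\zeta_i)_i$ and the past data, $y_k$ is uniform on an interval of length $2n^{-\beta-1}|y_{k-1}|$. Replacing $w_k$ by $w_k^\circ$ in the equation for $y_k$ thus changes each transition by at most $n^{-2}$ in total variation, and the law of the data by at most $1/n$.

After this replacement, the data depend on $s$ only through those $X_k$ with $j(k)<j_0$ and $s(x_k)\ne0$. There are $O(\varphi_n^2j_0/L)$ of them, and each contributes $O(\varphi_n^{-2})$ to the squared Hellinger distance. The total variation distance between the two mixtures therefore tends to zero, which proves the theorem. \qed

\section{Upper bounds}

In this section $o_\P$ and $O_\P$ are uniform over $S\in\cH(K)$ and $p\in\cP_\sigma$, for fixed $K$ and $\sigma$. We write $\|\cdot\|$ for the supremum norm on $[-2,1]$ and put
\[
s(u)=S(z_0+hu),\qquad \Delta=s-\wh P,\qquad G(e,Y)=1+\ln^2|e|+\ln^{1/2}(1+|Y|).
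\]
Let $\cT$ be the space of smooth compactly supported functions on $\R\times\R^d$ that are odd in the first variable $e$. A dot denotes the derivative in $e$. For $\psi\in\cT$, the variables $\psi(\xi_k,Y_{k-1})$ are martingale differences.

\subsection{Proof of Theorem \ref{rate}}

Let $P_0$ be the Taylor polynomial of $s$ of degree $\ell$ at $0$. It is admissible in \eqref{pilot} for large $n$, and $\|s-P_0\|=O(\varphi_n^{-1})$. By \eqref{T},
\begin{equation}\label{lip}
\|T_B(f)-T_B(g)\|_2\le\frac{|B|}{nh}\max_{k\in B}|f(u_k)-g(u_k)| .
\end{equation}
The summands of $T_B(s)$ are bounded martingale differences in a Hilbert space. Doob's inequality gives $\max_B\|T_B(s)\|_2=O_\P(\varphi_n^{-1})$. The same holds for $P_0$ by \eqref{lip}, and then for $\wh P$ by its definition.

Fix distinct points $t_0,\dots,t_\ell\in(-2,-1)$ and, for small $\eta>0$, the blocks $B_i=\{k:|u_k-t_i|\le\eta\}$. Given $\alpha>0$, Lemma~\ref{ident} provides $c>0$, independent of $\eta$, with the following property. With probability at least $1-(\ell+1)\alpha-o(1)$, for all $i$,
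\[
c|\Delta(t_i)|\le\frac{nh}{|B_i|}\big\|T_{B_i}(s-\Delta(t_i))-T_{B_i}(s)\big\|_2 .
\]
By \eqref{lip} and the preceding paragraph, the right side is at most
\[
\max_{k\in B_i}|\Delta(u_k)-\Delta(t_i)|+O_\P(\varphi_n^{-1})\le c_1\eta\|\wh P-P_0\|+O_\P(\varphi_n^{-1}).
\]
Lagrange interpolation gives $\|\wh P-P_0\|\le c_2\max_i|\Delta(t_i)|+O(\varphi_n^{-1})$. The constants $c_1,c_2$ do not depend on $\eta$, so we may choose $\eta$ with $c_1c_2\eta\le c/2$. As $\alpha$ is arbitrary, $\|\wh P-P_0\|=O_\P(\varphi_n^{-1})$. \qed

\medskip
All norms on polynomials of degree at most $\ell$ are equivalent, and $\varphi_n(s-P_0)$ stays in a fixed H\"older ball. So we have also proved that
\begin{equation}\label{holder}
\|\Delta\|+\sup_{-2\le t<u\le1}\frac{|\Delta(u)-\Delta(t)|}{(u-t)^{\min(\beta,1)}}=O_\P(\varphi_n^{-1}).
\end{equation}

\subsection{Proof of Theorem \ref{upper}}

We construct an estimator for each fixed $\gamma\in(0,1)$ and let $\gamma\to0$ at the end. For $\theta\in\Theta_\e$ and $\psi\in\cT^q$, define a bounded function with values in $\R^{q\times d}\times\R$:
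\begin{equation}\label{g}
g_{\theta,\psi}(e,Y)=\big(\dot\psi(e,Y)Y'-C,\ \ |\psi(e,Y)|^2-\tau_0(\theta)\big).
\end{equation}
Its first component measures the bias of a one-step correction, and its second the excess variance. We shall make the first average nearly zero and the second nearly nonpositive. Let $\Sigma$ be the set of unit vectors $(U,\lambda)$ in this space with $\lambda\ge0$.

\medskip\noindent{\it Step 1: a finite family of scores.}
For $\theta\in\Theta_\e$ and $\nu\in\Sigma$, take $(\psi,\chi,\Phi)$ from Lemma~\ref{cert}. The function $\Phi$ is bounded and Lipschitz, and $G\to\infty$ as $|Y|\to\infty$. Therefore $|\Phi\circ F_\vartheta-\Phi\circ F_\theta|\le\gamma G$ for $\vartheta$ close to $\theta$. A small change of $\nu$ changes $\langle\nu,g_{\theta,\psi}\rangle$ by at most $\gamma\le\gamma G$.

Since $\Sigma$ is compact, each $\theta$ thus has a radius $r_\theta\in(0,\gamma]$ and a finite list of triples with the following property. For every $\nu\in\Sigma$, some triple in the list satisfies
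\begin{equation}\label{bell}
\langle\nu,g_{\theta,\psi}(e,Y)\rangle\le3\gamma G(e,Y)+\Phi(F_\vartheta(e,Y))-\Phi(Y)+\chi(e,Y)
\end{equation}
for all $(e,Y)\in\cX$ and all $|\vartheta-\theta|\le2r_\theta$. We attach the first such triple to $(\theta,\nu)$.

Cover $\Theta_\e$ by finitely many balls with centers $\theta$ and radii $r_\theta/2$. Let $\theta^*$ be the first center with $|\wh P(0)-\theta^*|\le r_{\theta^*}$, or an arbitrary center if there is none. By \eqref{holder}, the event
\[
\mathcal E_n=\Big\{\sup_{|u|\le1}|s(u)-\theta^*|\le2r_{\theta^*}\Big\}
\]
has probability tending to one. Only finitely many triples are in use. Let $L$ be a common bound for the corresponding functions $|g_{\theta,\psi}|$ and $|\Phi|$.

\medskip\noindent{\it Step 2: the estimator.}
Put $b=\lfloor(nh)^{1/3}\rfloor$. Divide $\{k:-1<u_k\le1\}$ into consecutive cycles of $b^2$ indices and discard the incomplete last cycle. The number $N$ of indices kept satisfies $N\sim2\varphi_n^2$. Let $\wh\xi_k=y_k-\wh P(u_k)'Y_{k-1}$ be the residuals.

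Divide each cycle into blocks $B_1,\dots,B_b$ of length $b$. For $Z=(U,\lambda)$ write $Z^+=(U,\lambda_+)$. In each cycle, start from $Z_0=0$ and proceed as follows for $j=1,\dots,b$. Put $\nu_j=Z_{j-1}^+/|Z_{j-1}^+|$, or a fixed element of $\Sigma$ if $Z_{j-1}^+=0$. Take the triple $(\psi_j,\chi_j,\Phi_j)$ attached to $(\theta^*,\nu_j)$, and set
\[
g_j=\frac1b\sum_{k\in B_j}g_{\theta^*,\psi_j}(\wh\xi_k,Y_{k-1}),\qquad Z_j=Z_{j-1}+g_j .
\]
Write $\psi_{(k)}$ for the score used at index $k$. It is determined by the observations made before the block of $k$. The estimator is
\begin{equation}\label{est}
\wh S_{n,\gamma}=\frac12\int_{-1}^1C\wh P(u)\,du+\frac1N\sum_k\psi_{(k)}(\wh\xi_k,Y_{k-1}).
\end{equation}

\medskip\noindent{\it Step 3: Blackwell's bound.}
Put $\rho_j=\langle\nu_j,g_j\rangle_+$. Then
\[
|Z_j^+|^2\le|Z_{j-1}^++g_j|^2\le(|Z_{j-1}^+|+\rho_j)^2+L^2 ,
\]
and by induction
\begin{equation}\label{black}
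|Z_b^+|\le\sum_{j=1}^b\rho_j+L\sqrt b .
\end{equation}
We have $\wh\xi_k=\xi_k+\Delta(u_k)'Y_{k-1}$, and the scores are smooth with compact support. So replacing $\wh\xi_k$ by $\xi_k$ changes $g_j$ by $O(\|\Delta\|)$.

On $\mathcal E_n$, apply \eqref{bell} at $(\xi_k,Y_{k-1})$ with $\vartheta=S(x_k)$. Since $F_{S(x_k)}(\xi_k,Y_{k-1})=Y_k$, the terms with $\Phi_j$ telescope, and
\[
\rho_j\le\frac{3\gamma}b\sum_{k\in B_j}G(\xi_k,Y_{k-1})+\frac{2L}b
+\Big|\frac1b\sum_{k\in B_j}\chi_j(\xi_k,Y_{k-1})\Big|+O(\|\Delta\|).
\]
The third term is the modulus of an average of bounded martingale differences, so its mean is $O(b^{-1/2})$. Let $\Lambda_n$ be the average of $|Z_b^+|/b$ over the cycles, and let $\bar G=N^{-1}\sum_kG(\xi_k,Y_{k-1})$. From \eqref{black} and Lemma~\ref{mom},
\begin{equation}\label{Lambda}
\Lambda_n\le3\gamma\bar G+o_\P(1),\qquad \E\bar G\le\bar\sigma ,
\end{equation}
where $\bar\sigma$ does not depend on $\gamma$.

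\medskip\noindent{\it Step 4: the error.}
Put $M_n=N^{-1}\sum_k\psi_{(k)}(\xi_k,Y_{k-1})$. By \eqref{holder}, the average $N^{-1}\sum_k\Delta(u_k)$ differs from $\frac12\int_{-1}^1\Delta$ by $o_\P(\varphi_n^{-1})$. Taylor's formula in \eqref{est} therefore gives
\[
\wh S_{n,\gamma}-C\bar S=M_n+\frac1N\sum_k\big(\dot\psi_{(k)}(\wh\xi_k,Y_{k-1})Y_{k-1}'-C\big)\Delta(u_k)+o_\P(\varphi_n^{-1}).
\]
A cycle has length $b^2/(nh)\to0$ in the variable $u$. By \eqref{holder} we may freeze $\Delta$ on each cycle at the cost of $o_\P(\varphi_n^{-1})$. Over a cycle, the matrices in parentheses add up to $b$ times the first component of $Z_b$. Consequently
\begin{equation}\label{rem}
\varphi_n|\wh S_{n,\gamma}-C\bar S-M_n|\le\Lambda_n\varphi_n\|\Delta\|+o_\P(1).
\end{equation}
The second component of $Z_b$ gives in the same way
\[
\frac1N\sum_k|\psi_{(k)}(\xi_k,Y_{k-1})|^2\le\tau_0(\theta^*)+\Lambda_n+o_\P(1).
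\]
Let $M_n^*$ be $M_n$ stopped when this sum of squares first exceeds $N(\tau_0(\theta^*)+\sqrt\gamma)$. By \eqref{Lambda} and Markov's inequality,
\begin{equation}\label{stop}
\P(M_n^*\ne M_n)\le6\bar\sigma\sqrt\gamma+o(1).
\end{equation}
The function $\tau_0$ is bounded by Theorem~\ref{info}, and $|\theta^*-S(z_0)|\le2\gamma$ on $\mathcal E_n$. Orthogonality of martingale increments now gives
\begin{equation}\label{var}
\varphi_n^2\,\E|M_n^*|^2\le\tfrac12\big(\tau_{2\gamma}(S(z_0))+\sqrt\gamma\big)+o(1).
\end{equation}

\medskip\noindent{\it Step 5: the limit $\gamma\to0$.}
Let $a(n,\gamma,\delta)$ be the supremum over $S\in\cH(1/\delta)$ and $p\in\cP_{1/\delta}$ of
\[
\Big(\E_{S,p}\min\big(\varphi_n^2|\wh S_{n,\gamma}-C\bar S|^2,1/\delta\big)\Big)^{1/2}-\Big(\tfrac12\tau_{2\gamma}(S(z_0))\Big)^{1/2}.
\]
The variable $\varphi_n\|\Delta\|$ is $O_\P(1)$ and does not depend on $\gamma$. Thus \eqref{Lambda}--\eqref{var} and Minkowski's inequality show that, for every $\delta$,
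\[
\limsup_{\gamma\to0}\limsup_{n\to\infty}a(n,\gamma,\delta)\le0 .
\]
Choose $\gamma_i<1/i$ and an increasing sequence $n_i$ such that $a(n,\gamma_i,1/i)\le1/i$ for $n\ge n_i$. Define $\wh S_n=\wh S_{n,\gamma_i}$ for $n_i\le n<n_{i+1}$.

The quantity $a$ is nonincreasing in $\delta$. For $S\in\cU_{\delta,n}(\theta,r)$ we have $\varphi_n|\bar S-S(z_0)|\le\delta$, and $\tau_{2\gamma_i}(S(z_0))\le\tau_{2r}(\theta)$ for large $i$. Therefore
\[
\limsup_{n\to\infty}\sup_{S\in\cU_{\delta,n}(\theta,r)}\cR_{n,\delta}(\wh S_n,S)^{1/2}\le\big(\tau_{2r}(\theta)/2\big)^{1/2}+|C|\delta .
\]
Let $\delta\to0$ and then $r\to0$. \qed

\subsection{Proof of Theorem \ref{const}}

For the lower bound, repeat Section 3.2 with $S_v\equiv\vartheta+\sqrt{2/n}\,v$. Then $t_k=\sqrt{2/n}$ for all $k$, and $\sum_kt_k^2=2$ takes the place of $\|H\|_2^2$.

For the upper bound, compute \eqref{pilot} over constants from the first $\lfloor\gamma n\rfloor$ observations. Section 4.1, with $\ell=0$ and $nh$ replaced by $\lfloor\gamma n\rfloor$, shows that $\sqrt{\gamma n}\,|\Delta|=O_\P(1)$, with asymptotic tail bounds independent of $\gamma$. Apply Section 4.2 to the remaining observations, with $b=\lfloor n^{1/3}\rfloor$ and $N\sim(1-\gamma)n$. The right side of \eqref{rem} is then at most $3\sqrt\gamma\,\bar G\sqrt{\gamma n}\,|\Delta|+o_\P(1)$, and \eqref{var} gains the factor $(1-\gamma)^{-1}$. Step 5 applies without change. \qed

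\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix}

\begin{lemma}\label{mom}
If $\theta\in\Theta_\e$ and $\mu\in\cM_\theta$, then $\int\ln(1+|Y|)\,d\mu<\infty$. For all $K,\sigma>0$ there is $\bar\sigma$ such that $\E_{S,p}G(\xi_k,Y_{k-1})\le\bar\sigma$ for all $k\le n$, $S\in\cH(K)$ and $p\in\cP_\sigma$.
\end{lemma}

\begin{proof}
By \cite[Proposition 13]{MPR}, there are $c>0$ and $\rho<1$ such that any product of $j$ consecutive companion matrices of $S\in\cH(K)$ has norm at most $c\rho^j$.

For the chain of $\mu$, the term $\rho^jY_{-j}$ tends to zero in probability. Thus $|Y_0|\le c\sum_j\rho^j|\xi_{-j}|$, and
\[
\E\ln(1+|Y_0|)\le\E\sum_{j\ge0}\ln(1+c\rho^j|\xi_0|)\le c'\,\E(1+\ln^2|\xi_0|).
\]
In the general case, $|Y_k|\le c|Y_0|+c\sum_{j<k}\rho^j|\xi_{k-j}|$. Choose $a>0$ with $\rho\exp(a)<1$, and let $t\ge1$. Outside an event of probability at most
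\[
\sigma/t+\sum_{j\ge0}\sigma(t+aj)^{-2}=O(1/t),
\]
we have $\ln(1+|Y_0|)\le t$ and $\ln|\xi_{k-j}|\le t+aj$ for all $j$. In that case $\ln(1+|Y_k|)\le t+O(1)$. This tail bound makes $\E\ln^{1/2}(1+|Y_k|)$ uniformly bounded.
\end{proof}

\begin{lemma}\label{dual}
For $\theta\in\Theta_\e$, $\mu\in\cM_\theta$ and $\gamma>0$, there is $\psi\in\cT^q$ with
\[
\int\dot\psi\,Y'\,d\mu=C,\qquad \int|\psi|^2d\mu<V(\mu)+\gamma .
\]
\end{lemma}

\begin{proof}
Put $\cJ(v)=\sup_{\psi\in\cT}\int(2v'Y\dot\psi-\psi^2)\,d\mu$. We first show that $\cJ\ge\cI_\mu$. If $\cJ(v)<\infty$, then
\[
\Big|\int v'Y\dot\psi\,d\mu\Big|\le\cJ(v)^{1/2}\|\psi\|_{L_2(\mu)}
\]
for $\psi\in\cT$. This extends to all smooth compactly supported $\psi$, since the even part contributes nothing on the left and is orthogonal to the odd part. So there is $s\in L_2(\mu)$ with $\int s^2d\mu\le\cJ(v)$ and $\int v'Y\dot\psi\,d\mu=\int s\psi\,d\mu$.

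Apply this to products $\psi_1(e)\psi_2(Y)$, with $\psi_1$ in a countable dense family. For almost every $Y$ with $v'Y\ne0$, the distributional derivative of $\mu(\cdot\,|Y)$ is then the finite measure $-s(\cdot,Y)\mu(\cdot\,|Y)/v'Y$. It follows that $\mu(\cdot\,|Y)$ has an absolutely continuous density and that $(v'Y)^2I_\mu(Y)=\int s^2(e,Y)\,\mu(de|Y)$. Integration gives $\cI_\mu(v)\le\cJ(v)$.

By \eqref{floor}, $\cJ(v)>0$ for $v\ne0$. Therefore the linear map $\psi\mapsto\int\dot\psi\,Y\,d\mu$ sends $\cT$ onto $\R^d$. The function
\[
W(c)=\inf\Big\{\int\psi^2d\mu:\ \psi\in\cT,\ \int\dot\psi\,Y\,d\mu=c\Big\}
\]
is finite and convex, and $\cJ(v)=\sup_c(2v'c-W(c))$. Convex duality gives
\[
W(c)=\sup_v\big(2c'v-\cJ(v)\big)\le\sup_v\big(2c'v-\cI_\mu(v)\big).
\]
Apply this to each row of $C$.
\end{proof}

The next lemma turns a statement about stationary laws into a pointwise inequality, which can be used under any noise.

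\begin{lemma}\label{cert}
For $\theta\in\Theta_\e$, $\nu\in\Sigma$ and $\gamma>0$, there are $\psi\in\cT^q$, $\chi\in\cT$ and a smooth compactly supported $\Phi:\R^d\to\R$ such that, on $\cX$,
\[
\langle\nu,g_{\theta,\psi}(e,Y)\rangle\le\gamma G(e,Y)+\Phi(F_\theta(e,Y))-\Phi(Y)+\chi(e,Y).
\]
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the set of bounded continuous functions on $\cX$ that dominate
\[
\langle\nu,g_{\theta,\psi}\rangle+\Phi-\Phi\circ F_\theta-\chi
\]
for some triple $(\psi,\chi,\Phi)$. It is convex, because the last component of $\nu$ is nonnegative. The function $G\ge1$ is continuous and has compact level sets in $\cX$. Thus $f/G\in C_0(\cX)$ for $f\in\mathcal A$.

If the lemma fails, then $\{f/G:f\in\mathcal A\}$ does not meet the open convex set $\mathcal O=\{g\in C_0(\cX):\sup g<\gamma\}$. By the Hahn--Banach and Riesz theorems, there is a nonzero finite signed measure $m$ with $\int g\,dm\le\int(f/G)\,dm$ for all $g\in\mathcal O$ and $f\in\mathcal A$. Since $\mathcal O$ contains all nonpositive functions of $C_0(\cX)$, the measure $m$ is positive. Normalize it so that $\mu=m/G$ is a probability. Then $\int G\,d\mu<\infty$ and
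\begin{equation}\label{sep}
\int f\,d\mu\ge\gamma\int G\,d\mu\ge\gamma\qquad\text{for all }f\in\mathcal A .
\end{equation}
Multiplying $\chi$ and $\Phi$ by arbitrary real numbers in \eqref{sep}, we find that $\int\chi\,d\mu=0$ and $\int(\Phi-\Phi\circ F_\theta)\,d\mu=0$ for all $\chi$ and $\Phi$. Thus $\mu\in\cM_\theta$, and so $V(\mu)\le\tau_0(\theta)$. Lemma~\ref{dual} now gives $\psi$ with $\int\langle\nu,g_{\theta,\psi}\rangle\,d\mu<\gamma$. This contradicts \eqref{sep}.
\end{proof}

\begin{lemma}\label{ident}
For all $K,\sigma,\alpha>0$ there is $c>0$ with the following property. For any blocks $B=B_n\subset\{k:|u_k|\le2\}$ with $|B|\to\infty$, the inequality
\[
\frac{nh}{|B|}\|T_B(s-w)-T_B(s)\|_2\ge c|w|\qquad\text{for all }w\in\R^d,\ |w|\le2^{d+1},
\]
holds with probability at least $1-\alpha-o(1)$, uniformly over $\cH(K)$ and $\cP_\sigma$.
\end{lemma}

\begin{proof}
For a law $\mu$ on $\cX$, a unit vector $v$ and $0\le t\le2^{d+1}$, put
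\[
D(\mu,v,t)(\omega)=\omega\int\!\!\int_0^1\cos\big(\omega(e+xtv'Y)\big)\,dx\,\frac{YY'v}{1+|Y|^2}\,d\mu .
\]
The integrand is bounded and jointly continuous. Therefore $\Gamma(\mu)=\min_{v,t}\|D(\mu,v,t)\|_2$ is continuous for weak convergence. Let $\mu_n$ be the empirical law of $(\xi_k,Y_{k-1})$, $k\in B$. For $w=tv$, the left side in the lemma equals $t\|D(\mu_n,v,t)\|_2$. So we must bound $\Gamma(\mu_n)$ from below.

If $\mu\in\cM_\theta$, then $\mu(v'Y\ne0)>0$ by \eqref{floor}. As $\omega\to0$,
\[
\frac{v'D(\mu,v,t)(\omega)}\omega\to\int\frac{(v'Y)^2}{1+|Y|^2}\,d\mu>0 ,
\]
and hence $\Gamma(\mu)>0$. The set
\[
\mathcal K=\Big\{(\theta,\mu):\ \theta\in\Theta_\e,\ \mu\in\cM_\theta,\ \int G\,d\mu\le\bar\sigma/\alpha\Big\}
\]
is compact. Choose $c>0$ with $\Gamma\ge2c$ on $\mathcal K$.

Take arbitrary sequences $S=S_n\in\cH(K)$ and $p_n\in\cP_\sigma$. By Lemma~\ref{mom}, the random pairs $(S_n(z_0),\mu_n)$ are tight, and $\int G\,d\mu_n\le\bar\sigma/\alpha$ with probability at least $1-\alpha$. For $\chi\in\cT$, the integral $\int\chi\,d\mu_n$ is an average of bounded martingale differences and tends to zero in probability. For smooth compactly supported $\Phi$, telescoping gives
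\[
\Big|\int(\Phi\circ F_{S(z_0)}-\Phi)\,d\mu_n\Big|
\le\frac{c_\Phi}{|B|}\Big(1+\sum_{k\in B}\min\big(1,|S(x_k)-S(z_0)|\,|Y_{k-1}|\big)\Big).
\]
This tends to zero in mean, because the $Y_k$ are uniformly tight. Every limit law of $(S_n(z_0),\mu_n)$ therefore gives $\mathcal K$ mass at least $1-\alpha$. It follows that $\limsup_n\P(\Gamma(\mu_n)\le c)\le\alpha$.
\end{proof}

\end{document}
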